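\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ac}{\mathrm{AC}}
\newcommand{\dc}{\mathrm{DC}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The probability of a phase violation in a planar AC grid,
with an application to importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability $\mu$ that some line in a power grid with Gaussian
injections exceeds a phase limit $\bar\theta$. Owen, Maximov and Chertkov
estimate it with the ALOE sampler in the linear DC model, where failure is a
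union of half-spaces. We ask whether that union has the right probability, even
on a logarithmic scale, for the nonlinear AC equations. For a lossless periodic
$N\times N$ grid with independent injections, it does not. The exponent becomes
correct as $N\to\infty$ when $\bar\theta$ is replaced by
$\psi=\int_0^{\bar\theta}\cos^{3/4}t\rd t$, and for no other value. For very
rare events $\mu_\ac=\mu_\dc^{(\psi/\bar\theta)^2+o(1)}$, and the power is
$0.853$ at $\bar\theta=\pi/4$. The first AC violation occurs at noise level
$(\sqrt\pi\,\psi+o(1))/\log N$. For any $\epsilon>0$ we also construct $O(N^2)$
half-spaces with which a defensive form of ALOE is unbiased for the AC
probability and has variance at most $\mu^{2-\epsilon}/n$ from $n$ samples. For
very rare events no mixture based on the DC half-spaces has that efficiency.
\end{abstract}

\section{Introduction}

This paper is about the probability that random supply and demand push the phase
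difference on some power line past a limit $\bar\theta$. \citet{omc} estimate it
with a mixture importance sampler, called ALOE, that goes back to \citet{kl}.
They work in the linear direct current (DC) approximation, where each violation
is a Gaussian half-space, and they accurately estimate probabilities below
$10^{-22}$.

The usual argument for the DC model is that its flows are close to those of the
alternating current (AC) model. That far into a Gaussian tail, however, a few
percent in a threshold is worth orders of magnitude in probability. So we ask
whether the union of DC half-spaces has even the right exponent, and if not,
which half-spaces ALOE should be given.

We answer both questions for a large square grid. The exponent of the AC failure
probability at limit $\bar\theta$ equals that of the DC failure probability at
limit
\begin{equation}\label{eq:psi}
\psi=\psi(\bar\theta)=\int_0^{\bar\theta}\cos^{3/4}t\rd t .
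\end{equation}
This number lies strictly between $\sin\bar\theta$ and $\bar\theta$. It arises
because a violation in a planar grid is built from small contributions at every
length scale, and each contribution changes the network seen by the finer
scales.

Section~\ref{sec:grid} gives the model and the main result, first for the AC
equations and then for a general relation between phase and flow.
Section~\ref{sec:is} gives an efficient version of ALOE for the AC event and
shows that the DC half-spaces cannot serve that purpose.
Section~\ref{sec:comp} compares \eqref{eq:psi} with earlier rules, and
Section~\ref{sec:disc} discusses limitations. The longer proofs are in the
appendix. The rest of this section describes related work.

The lossless AC equations are the equilibrium equations of the Kuramoto model.
\citet{sm} showed that a large lattice with fixed noise level is unlikely to have
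an equilibrium. The closest work to ours is \citet{lee}. From simulations and an
independence approximation in the linear model, they predict that a square grid
loses phase locking at a noise level of order $1/\log N$, with a fitted constant.
\citet{dcb} propose comparing the DC phase differences with $\sin\bar\theta$.
They prove that this is exact for trees and some other networks, and support it
more widely by simulation. \citet{jb} and \citet{bacic} give rigorous sufficient
conditions for general networks. Those are one-sided tests of a given injection
vector and do not determine a failure probability. Instanton approximations for
a fixed network appear in \citet{cps} and, for the AC equations, in \citet{jin}.
We know of no earlier determination of the AC exponent or of the sharp threshold
in a growing planar grid.

Several ideas in the proof come from elsewhere. Linearizing each frequency band
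around the lower frequencies is due to \citet{bony}. \citet{dg} describe a
different nonlinear planar field by a diffusion in logarithmic scale. The
multiscale second moment method is from \citet{bdg} and \citet{kistler}, and
\citet{bw} apply it to the heights of a non-Gaussian gradient field. In our
problem the gradient itself is extreme, so its local covariance changes along
the way to the extreme.

\section{The square grid}\label{sec:grid}

The busses are the points of $\tor=(\ints/N\ints)^2$, and neighbors are joined by
identical lines. Let $\bsx\sim\mathcal N(0,I)$ in $\real^\tor$ have average
$\bar x$. The injections are $p=\sigma(\bsx-\bar x)$, so the slack is shared
equally among the busses. For real phases $\theta\in\real^\tor$, put
\[
D\theta(z)=\bigl(\theta(z+e_1)-\theta(z),\ \theta(z+e_2)-\theta(z)\bigr).
\]
A line with phase difference $t$ carries flow $f(t)$, and power balance is
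\begin{equation}\label{eq:flow}
D^\tran f(D\theta)=p,
\end{equation}
with $f$ applied componentwise. The DC model has $f(t)=t$. The lossless AC model
with unit voltages has $f(t)=\sin t$. The failure set is
\[
F=\{\bsx\mid \text{\eqref{eq:flow} has no solution with }
\|D\theta\|_\infty\le\bar\theta\},
\]
and $\mu=\Pr(F)$. We write $\mu_\ac(\bar\theta)$ and $\mu_\dc(\bar\theta)$ in the
two cases. Limits are taken as $N\to\infty$, with $\sigma=\sigma_N>0$. The
natural scale for $\log\mu$ is
\[
\Lambda=\frac{2\pi}{\sigma^2\log N}.
\]

\begin{theorem}\label{thm:main}
Let $0<\bar\theta<\pi/2$ and $t>0$, and suppose that $\sigma\log N$ is bounded.
Then
\begin{align*}
\log\mu_\ac(\bar\theta)&=-(\psi^2\Lambda-2\log N)_++o(\Lambda),\\
\log\mu_\dc(t)&=-(t^2\Lambda-2\log N)_++o(\Lambda).
\end{align*}
If also $\liminf\sigma\log N>\sqrt\pi\,\psi$, then $\mu_\ac(\bar\theta)\to1$.
\end{theorem}
\begin{proof}
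Combine Theorem~\ref{thm:gen} and Lemma~\ref{lem:geo} below.
\end{proof}

There is no lower limit on $\sigma$, so the theorem covers arbitrarily rare
events.

\begin{corollary}\label{cor:dc}
Let $0<\bar\theta<\pi/2$.
\begin{enumerate}
\item If $\limsup\sigma\log N<\sqrt\pi\,\psi$, then $\mu_\ac(\bar\theta)\to0$,
and $\log\mu_\dc(t)/\log\mu_\ac(\bar\theta)\to1$ if and only if $t=\psi$.
\item If $\sigma\log N\to0$, then
$\mu_\ac(\bar\theta)=\mu_\dc(\bar\theta)^{(\psi/\bar\theta)^2+o(1)}$.
\item If $\sigma\log N\to s\in(\sqrt\pi\,\psi,\sqrt\pi\,\bar\theta)$, then
$\mu_\dc(\bar\theta)$ vanishes as a power of $N$, while
$\mu_\ac(\bar\theta)\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Substitute $2\log N=\Lambda(\sigma\log N)^2/\pi$ in Theorem~\ref{thm:main}.
\end{proof}

\subsection{General line laws}

Now let $f$ be any smooth function with $f'>0$ on $[-\bar\theta,\bar\theta]$.
For a phase gradient $v$ in the square $[-\bar\theta,\bar\theta]^2$, define
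\[
A(v)=\mathrm{diag}\bigl(f'(v_1),f'(v_2)\bigr),\qquad
W(v)=(\det A(v))^{1/4}A(v)^{1/2}.
\]
Give a Lipschitz curve $\gamma$ the length $\int|W(\gamma)\gamma'|\rd t$, where
$|\cdot|$ is the Euclidean norm. Let $\rho>0$ be the infimum of the lengths of
curves in the square that join $0$ to its boundary.

Here is the motivation. In a region with average gradient $v$, finer fluctuations
see a linear network with conductances $A(v)$. In that network one unit of
logarithmic scale adds a Gaussian vector with covariance
$\sigma^2W(v)^{-2}/(4\pi)$ to the gradient. As we zoom in on a bus, the average
gradient should therefore act like a small noise diffusion run for time $\log N$,
and leave the square with probability near $\exp(-\rho^2\Lambda)$.

\begin{theorem}\label{thm:gen}
If $\sigma\log N$ is bounded, then
$\log\mu=-(\rho^2\Lambda-2\log N)_++o(\Lambda)$.
If also $\liminf\sigma\log N>\sqrt\pi\,\rho$, then $\mu\to1$.
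\end{theorem}
\begin{proof}
The proof is in the appendix.
\end{proof}

For the DC model $W=I$ and $\rho=\bar\theta$. For the AC model, loading the
vertical lines makes it cheaper to overload a horizontal one. The next lemma,
also proved in the appendix, shows that this detour never pays.

\begin{lemma}\label{lem:geo}
If $f=\sin$ and $0<\bar\theta<\pi/2$, then $\rho=\psi(\bar\theta)$, and it is
attained along a coordinate axis.
\end{lemma}

\section{Importance sampling properties}\label{sec:is}

By Corollary~\ref{cor:dc}, running ALOE on the DC model with limit $\psi$ gives
the correct exponent. An unbiased estimate of the AC probability needs more,
namely half-spaces that nearly cover $F$.

\begin{lemma}\label{lem:cover}
Let $\sigma\log N$ be bounded and $0<\epsilon<\rho$. For large $N$ there are
$J\le C_\epsilon N^2$ half-spaces
\[
H_j=\{\bsx\mid\omega_j^\tran\bsx\ge\tau\},\qquad
|\omega_j|=1,\qquad \tau=(\rho-\epsilon)\sqrt{2\Lambda},
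\]
and a set $E$ with $tE\subseteq E$ for $0\le t\le1$, such that
\[
F\cap E\subseteq\bigcup_{j=1}^JH_j
\quad\text{and}\quad
\Pr(E^c)\le\exp(-(2\rho^2+1)\Lambda).
\]
\end{lemma}
\begin{proof}
The appendix constructs the $\omega_j$ as the translates of at most $C_\epsilon$
vectors with explicit Fourier coefficients.
\end{proof}

Let $S(\bsx)$ count the $H_j$ that contain $\bsx$, and let $\bar\mu=J\Phi(-\tau)$
be their union bound. ALOE picks one of these equally likely half-spaces at
random and samples $\bsx$ conditionally on it. Its density is
$\varphi S/\bar\mu$, where $\varphi$ is the $\mathcal N(0,I)$ density. We add a
defensive component \citep{hest}, draw $\bsx_1,\dots,\bsx_n$ independently from
$q=\varphi(1+S/\bar\mu)/2$, and use
\begin{equation}\label{eq:est}
\hat\mu=\frac1n\sum_{i=1}^n\frac{2\bar\mu\,1\{\bsx_i\in F\}}{\bar\mu+S(\bsx_i)}.
\end{equation}
Deciding whether $\bsx_i\in F$ takes one strongly convex minimization, described
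in the appendix.

\begin{theorem}\label{thm:is}
Let $\limsup\sigma\log N<\sqrt\pi\,\rho$ and $\delta>0$. If $\epsilon$ is small
enough, then for all large $N$,
\[
\e(\hat\mu)=\mu\quad\text{and}\quad\var(\hat\mu)\le\mu^{2-\delta}/n .
\]
\end{theorem}
\begin{proof}
The estimate is unbiased because $q>0$. The weight in \eqref{eq:est} is at most
$2\bar\mu$ on $F\cap E$ and at most $2$ elsewhere, so
$n\var(\hat\mu)\le2\bar\mu\mu+2\Pr(E^c)$. By Theorem~\ref{thm:gen},
$\mu=N^2\exp(-\rho^2\Lambda+o(\Lambda))$ and $\Lambda=O(\log(1/\mu))$. For large
$N$ it follows that $\Pr(E^c)\le\mu^2$ and
$\bar\mu\le C_\epsilon N^2e^{-(\rho-\epsilon)^2\Lambda}\le\mu e^{3\rho\epsilon\Lambda}$.
Taking $\epsilon$ small completes the proof.
\end{proof}

Changing the DC thresholds repairs the exponent, but the DC half-spaces still
point in the wrong directions. The next result, proved in the appendix, shows
that new directions are necessary.

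\begin{theorem}\label{thm:neg}
Let $f=\sin$, $0<\bar\theta<\pi/2$ and $\sigma\log N\to0$. Let $q$ be any mixture
of $\varphi$ and of its conditional densities given events of the form ``the DC
phase difference on a given oriented line is at least $t$''. The lines, levels
and weights are arbitrary, provided that $q>0$ on $F$. There is
$c=c(\bar\theta)>0$ such that, for large $N$, importance sampling of $F$ from any
such $q$ has variance at least $\mu^{2-c}/n$.
\end{theorem}

\section{Comparisons}\label{sec:comp}

Earlier rules concern the loading at which a grid first fails. For fixed $\bsx$,
let $\sigma_*$ be the infimum of the noise levels $\sigma$ that cause failure.

\begin{corollary}\label{cor:load}
In probability, $\sigma_*\log N\to\sqrt\pi\,\rho$. In the AC model, the largest
DC phase difference at noise level $\sigma_*$ converges in probability to
$\psi(\bar\theta)$.
\end{corollary}
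\begin{proof}
Take $\sigma=s/\log N$. If $s>\sqrt\pi\,\rho$, then $\Pr(\sigma_*\le\sigma)\to1$
by Theorem~\ref{thm:gen}. If $s<\sqrt\pi(\rho-\epsilon)$, then $\bar\mu\to0$, so
with probability tending to one $\bsx$ is in $E$ and in no $H_j$. The same then
holds for $t\bsx$ for all $0\le t\le1$, and so $\sigma_*\ge\sigma$. By linearity,
the largest DC phase difference at $\sigma_*^\ac$ is
$\bar\theta\sigma_*^\ac/\sigma_*^\dc$, which converges to $\psi$.
\end{proof}

\begin{table}[t]\centering
\begin{tabular}{ccccc}
\toprule
Limit & DC value $\bar\theta$ & $\psi(\bar\theta)$ & $\sin\bar\theta$ & $(\psi/\bar\theta)^2$\\
\midrule
$\pi/7$ & 0.449 & 0.438 & 0.434 & 0.950\\
$\pi/6$ & 0.524 & 0.506 & 0.500 & 0.933\\
$\pi/5$ & 0.628 & 0.597 & 0.588 & 0.904\\
$\pi/4$ & 0.785 & 0.725 & 0.707 & 0.853\\
$\pi/3$ & 1.047 & 0.905 & 0.866 & 0.747\\
\bottomrule
\end{tabular}
\caption{\label{tab:psi}Three thresholds for the DC phase differences, at limits
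used by \citet{omc}. The last column is the power in Corollary~\ref{cor:dc}.}
\end{table}

Table~\ref{tab:psi} gives some values. The uncorrected DC model errs on the
unsafe side. To indicate the scale, $10^{-23}$ raised to the power $0.853$ is
more than $10^{-20}$. The $\sin\bar\theta$ rule of \citet{dcb} is much closer and
errs on the safe side, but it too has the wrong exponent.

\citet{dcb} conjecture that synchronization is governed by a threshold close to
one on the DC phase differences. For random injections on the square grid,
Corollary~\ref{cor:load} identifies the threshold for each $\bar\theta<\pi/2$. As
$\bar\theta\uparrow\pi/2$ it tends to
$\sqrt\pi\,\Gamma(7/8)/(2\Gamma(11/8))\doteq1.086$. The prediction of \citet{lee}
has the form in Corollary~\ref{cor:load}, with a fitted value near $1.27$ in
place of $\rho$. Their event is loss of locking, with no phase limit, so the two
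constants need not agree.

\section{Discussion}\label{sec:disc}

On a large square grid, a one dimensional integral corrects the exponent of the
DC failure probability, and a bounded number of new half-spaces per bus make
ALOE nearly optimal, on the logarithmic scale, for the AC event.

These results are asymptotic. The errors in the proof decay only as powers of
$\log N$, and we have not tried to make $C_\epsilon$ small. We make no numerical
claim about the real networks studied by \citet{omc}, which are irregular and
have nonzero mean flows. Our AC model omits losses and voltage variation. As in
their paper the phases are real numbers, which excludes states that wind around
a cycle. The proof needs $\bar\theta<\pi/2$ to keep the linearized conductances
away from zero.

\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:geo}}

With $a=\cos v_1$ and $b=\cos v_2$, the squared length element is
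$\sqrt{ab}\,(a\rd v_1^2+b\rd v_2^2)$. The axis has length $\psi$. Given any other
curve, fold it into $0\le v_2\le v_1$, which preserves its length. Then replace
each coordinate by its running maximum. This increases neither the speeds
$|v_i'|$ nor the coefficients. So we may assume that both coordinates are
nondecreasing, that $b\ge a$, and that $v_1$ runs from $0$ to $\bar\theta$.

The length is at least $(I_1^2+I_2^2)^{1/2}$, where
$I_1=\int a^{3/4}b^{1/4}\rd v_1$ and $I_2=\int a^{1/4}b^{3/4}\rd v_2$. By
monotonicity, $I_2\ge a^{1/4}\sin v_2$ at every point of the curve. Hence
\[
1-b^{1/4}=\frac{\sin^2v_2}{(1+b^{1/4})(1+b^{1/2})(1+b)}
\le\frac{I_2^2a^{-1/2}}{3a^{1/4}(1+a)},
\]
using $b\ge a$ and $(1+t)(1+t^2)\ge3t$. Therefore
\[
\psi-I_1=\int a^{3/4}(1-b^{1/4})\rd v_1
\le\frac{I_2^2}3\int_0^{\pi/2}\frac{\rd t}{1+\cos t}=\frac{I_2^2}3 .
\]
It follows that
$I_1^2+I_2^2\ge\psi^2+2\psi(I_1-\psi)+I_2^2\ge\psi^2+(1-2\psi/3)I_2^2$.
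Finally $\psi\le\int_0^{\pi/2}\sqrt{\cos t}\rd t\le\sqrt{\pi/2}<3/2$. \qed

\subsection*{Notation and tools}

Change $f$ outside a neighborhood of $[-\bar\theta,\bar\theta]$ so that it stays
smooth, $0<c_0\le f'\le c_1$ with $c_0<c_1$, and $f''$ and $f'''$ are bounded.
Then \eqref{eq:flow} is the optimality condition of a strongly convex function of
the mean zero vector $\theta$. It determines a unique $u=D\theta$, continuous in
$\bsx$, and $F=\{\|u\|_\infty>\bar\theta\}$. The matrices $A(v)$, $W(v)$ and
$W(v)^{-1}$ are now bounded and Lipschitz on $\real^2$. Below, $A$ ranges over
the diagonal matrices with entries in $[c_0,c_1]$.

Constants $C$ may change from line to line. They depend only on $f$, $\bar\theta$
and the bound on $\sigma\log N$, unless we say otherwise. With
$K=\lceil\log_2N\rceil$,
\begin{equation}\label{eq:sizes}
\sigma\le C/K,\qquad\sigma^2\Lambda\le C/K,\qquad\log N\le C\Lambda .
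\end{equation}

We cite two results. If $\Pr(\Omega)\ge1/2$, then $\bsx$ is within distance $t$
of $\Omega$ with probability at least $1-e^{-t^2/2}$ \citep{borell}. In
particular, each tail of a $1$-Lipschitz function at distance $t$ from its median
has probability at most $e^{-t^2/2}$. Next, for $g$ on $\ints^2$ let $g_Q$ be its
average over a lattice square $Q$, and let $\|g\|_*=\sup_Q(|g-g_Q|)_Q$. Then
$(|g-g_Q|^4)_Q\le C\|g\|_*^4$ for every $Q$ \citep{jn}.

We regard functions on $\tor$ as periodic functions on $\ints^2$. For
$\xi\in[-\pi,\pi]^2$, the Fourier symbol of $D$ is
$d=(e^{i\xi_1}-1,e^{i\xi_2}-1)^\tran$. The operators
\[
G_A=D(D^\tran AD)^+\quad\text{and}\quad T_A=G_AD^\tran
\]
have symbols $d/(d^*Ad)$ and $dd^*/(d^*Ad)$, and they annihilate constants. Put
$w_A=\sigma G_A\bsx$. For any $v\in\real^2$, let $A=A(v)$ and
$R_v=f(u)-f(v)-A(u-v)$. Applying $G_A$ to \eqref{eq:flow} gives the exact
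identity
\begin{equation}\label{eq:id}
u=w_A-T_AR_v,\qquad |R_v|\le C|u-v|^2 .
\end{equation}

Fix a smooth radial function $0\le\chi\le1$ that is $1$ on $|\xi|\le1$ and $0$ on
$|\xi|\ge2$. Let $L_0=I$, and for $1\le k\le K$ let $L_k$ have symbol
$\chi(2^k\xi)$ and put $\Delta_k=L_{k-1}-L_k$. The symbol of $\Delta_k$ is
supported where $|\xi|$ is of order $2^{-k}$, and $L_K$ annihilates periodic
functions of mean zero.

Let $\lambda_k$ be the probability distribution on $\ints^2$ proportional to
$(1+2^{-k}|y|)^{-6}$. It satisfies $\sum_y|y|^2\lambda_k(y)\le C4^k$ and
$\lambda_k*\lambda_k\le C\lambda_k$. For $k\le K$ its periodization is at most
$C4^{-k}$. The symbols of $L_k$ and $\Delta_kT_A$ have derivatives of order $m$
bounded by $C_m2^{km}$, and supports of area at most $C4^{-k}$. Integration by
parts shows that their convolution kernels on $\ints^2$ are bounded by
$C\lambda_k$, with first differences bounded by $C2^{-k}\lambda_k$. The kernel of
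$\Delta_kT_A$ sums to zero. Its derivatives in $A$ have the same properties.

For a bus $z$, which we often suppress, define
\[
\|g\|_{r,k}=\Bigl(\sum_{y\in\ints^2}\lambda_k(y)|g(z+y)|^r\Bigr)^{1/r}.
\]
For periodic $g$, $1\le r\le4$ and $0\le k\le j\le K$, we have
\begin{equation}\label{eq:bmo}
\|g-L_kg(z)\|_{r,j}\le C(1+j-k)\|g\|_*,\qquad
\|g\|_*\le C\max_{z,k}\|g-L_kg(z)\|_{2,k}.
\end{equation}
For the first bound, dominate $\lambda_j$ by the uniform distributions on squares
of radius $2^i$, $i\ge j$, with weights $C2^{-4(i-j)}$. The averages of $g$ on
successive squares differ by at most $C\|g\|_*$. In particular $L_kg(z)$ is within
$C\|g\|_*$ of the average at radius $2^k$. Now apply the John--Nirenberg
inequality on each square. For the second bound, the uniform distribution on a
square with side of order $2^k$ is dominated by a translate of $C\lambda_k$.
Squares larger than a period reduce to $k=K$.

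\begin{lemma}\label{lem:cz}
For every periodic vector field $h$ and $0\le k\le K$,
\[
\|T_Ah-L_kT_Ah(z)\|_{2,k}\le C\sum_{j=k}^K2^{k-j}\|h\|_{2,j}.
\]
\end{lemma}
\begin{proof}
The function on the left is $(I-L_k)T_Ah+\sum_{j>k}(g_j-g_j(z))$, where
$g_j=\Delta_jT_Ah$. The operator $(I-L_k)T_A$ has a bounded symbol. Split its
kernel at $|y|=2^k$. The outer part is at most
$C\sum_{j\le k}\lambda_j(y)\le C\lambda_k(y)$. It is bounded for
$\|\cdot\|_{2,k}$ by Jensen's inequality and
$\lambda_k*\lambda_k\le C\lambda_k$. It is also bounded on $\ell^2(\ints^2)$, and
hence so is the inner part. The inner part has range $2^k$, a distance over which
$\lambda_k$ changes by a bounded factor. So it too is bounded for
$\|\cdot\|_{2,k}$.

Now let $j>k$. For $|y|\le2^j$, the bound on kernel differences gives
$|g_j(z+y)-g_j(z)|\le C2^{-j}|y|\,\|h\|_{2,j}$. For $|y|>2^j$ we have
$\lambda_k(y)\le C2^{4(k-j)}\lambda_j(y)$, while
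$\|g_j-g_j(z)\|_{2,j}\le C\|h\|_{2,j}$. Together these give
$\|g_j-g_j(z)\|_{2,k}\le C2^{k-j}\|h\|_{2,j}$.
\end{proof}

\subsection*{A recursion over scales}

At a bus $z$, put $\tilde w_{A,k}=w_A-L_kw_A(z)$ and define
\begin{align*}
X_k&=\sup_A\|\tilde w_{A,k}\|_{2,k},\\
Y_k&=\sup_A\bigl(|\Delta_kw_A(z)|+|\nabla_A\Delta_kw_A(z)|\bigr),\\
Q_k&=\sum_{i=1}^2\sup_A\bigl|\Delta_kT_A\bigl[(\tilde w_{A,k})_i^2\,e_i\bigr](z)\bigr|.
\end{align*}
Here $0\le k\le K$ for $X_k$, and $1\le k\le K$ for the others. As functions of
$\bsx$, $X_k$ and $Y_k$ are seminorms and $Q_k$ is homogeneous of degree two. The
term $Q_k$ controls the quadratic error at scale $k$. The obvious bound
$Q_k\le CX_k^2$ would leave a total error of order one, so we need cancellation.

\begin{lemma}\label{lem:good}
Let $E$ be the set of $\bsx$ such that, at every bus,
\[
\max_kX_k\le CK^{-1/2},\qquad\sum_kY_k^2\le CK^{-1},\qquad\sum_kQ_k\le CK^{-1/2}.
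\]
If $C$ is large enough, then $\Pr(E^c)\le\exp(-(2\rho^2+1)\Lambda)$. Also
$tE\subseteq E$ for $0\le t\le1$.
\end{lemma}
\begin{proof}
The last claim follows from homogeneity. We first bound the seminorms at a fixed
$h\in\real^\tor$. Let $h_j$ be the norm of the part of $h$ with frequencies in the
support of $\Delta_j$, so that $\sum_jh_j^2\le C|h|^2$. The symbol of
$\Delta_jG_A$ is $O(2^j)$ and involves at most $CN^24^{-j}$ frequencies of
$\tor$. By Parseval and Cauchy--Schwarz, $\Delta_jG_Ah$ has $\ell^2(\tor)$ norm at
most $C2^jh_j$, values at most $Ch_j$, and first differences at most
$C2^{-j}h_j$. The same holds for its derivatives in $A$. Thus
$Y_k(h)\le C\sigma h_k$. Using the first bound for $j\le k$ and the third for
$j>k$, we get $X_k(h)\le C\sigma\sum_j2^{-|j-k|}h_j$. Hence
\begin{equation}\label{eq:det}
\sum_kX_k(h)^2+\sum_kY_k(h)^2\le C\sigma^2|h|^2 .
\end{equation}

Next we show that
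\begin{equation}\label{eq:mom}
\e X_k^2\le C\sigma^2K,\qquad\e Y_k^2\le C\sigma^2,\qquad\e Q_k\le C\sigma^2K^{1/2}.
\end{equation}
The supremum of a smooth function on $[c_0,c_1]^2$ is at most $C$ times the sum
of the $L^1$ norms of its derivatives of order zero, one and two. It is therefore
enough to treat a fixed $A$, with $w_A$ and $T_A$ replaced by derivatives in $A$
of order at most three. Let $w$ be a component of one of these derivatives of
$w_A$. It is a centered stationary Gaussian field with symbol $O(\sigma/|\xi|)$.
Write $w-L_kw(z)=\phi+\eta$, where $\phi=(I-L_k)w$ and $\eta=L_kw-L_kw(z)$. By
Parseval,
\[
\e(\Delta_kw(z))^2\le C\sigma^2,\qquad
\e\phi(y)^2\le C\sigma^2K,\qquad
\e\eta(z+y)^2\le C\sigma^24^{-k}|y|^2 .
\]
These give the first two bounds in \eqref{eq:mom}.

For the third, we must bound $\kappa*[(\phi+\eta)(\phi'+\eta')](z)$, where the
primes refer to a second such field, $|\kappa|\le C\lambda_k$ and
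$\sum\kappa=0$. The terms containing $\eta$ or $\eta'$ have expected absolute
value at most $C\sigma^2K^{1/2}$. The remaining term $\kappa*(\phi\phi')(z)$ has
mean zero, by stationarity. Each covariance or cross-covariance function of
$\phi$ and $\phi'$ has squared $\ell^2(\tor)$ norm at most
\[
C\sigma^4N^{-2}\sum_{|\xi|\ge2^{-k}}|\xi|^{-4}\le C\sigma^44^k .
\]
By the Gaussian fourth moment formula and Cauchy--Schwarz, the covariance
function of $\phi\phi'$ has $\ell^1(\tor)$ norm at most $C\sigma^44^k$. The
periodization of $\kappa$ has squared $\ell^2$ norm at most $C4^{-k}$. So the
remaining term has variance at most $C\sigma^4$, which proves \eqref{eq:mom}.

Fix $z$ and $k$. By Markov's inequality, the set $\Omega$ on which
\[
X_k^2+\sum_jY_j^2\le C\sigma^2K,\qquad
\sum_jX_j^2\le C\sigma^2K^2,\qquad
\sum_jQ_j\le C\sigma^2K^{3/2}
\]
has probability at least $1/2$. Except with probability $e^{-t^2/2}$, we can
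write $\bsx=\bsx'+h$ with $\bsx'\in\Omega$ and $|h|\le t$. Expanding the square
gives $Q_j(\bsx)\le Q_j(\bsx')+CX_j(\bsx')X_j(h)+CX_j(h)^2$. By \eqref{eq:det},
at $\bsx$ we then have
\[
X_k^2+\sum_jY_j^2\le C\sigma^2(K+t^2),\qquad
\sum_jQ_j\le C\sigma^2(K^{3/2}+Kt+t^2).
\]
Take $t^2$ to be a large multiple of $\Lambda$, sum the exceptional probabilities
over the $N^2(K+1)$ pairs $(z,k)$, and use \eqref{eq:sizes}.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $N$ be large, $\bsx\in E$ and $z\in\tor$. Put $U_k=L_ku(z)$, so that $U_K=0$
and $U_0=u(z)$. Then
\[
U_{k-1}=U_k+\Delta_kw_{A(U_k)}(z)+r_k,\qquad\sum_{k=1}^K|r_k|\le CK^{-1/2}.
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:id} with $v=U_k$ and $A=A(v)$. By \eqref{eq:bmo},
$\|R_v\|_{2,j}\le C(1+j-k)^2\|u\|_*^2$ for $j\ge k$. Lemma~\ref{lem:cz} gives
\begin{equation}\label{eq:lin}
\|u-v-\tilde w_{A,k}\|_{2,k}
=\|T_AR_v-L_kT_AR_v(z)\|_{2,k}\le C\|u\|_*^2 .
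\end{equation}
This holds for all $z$ and $0\le k\le K$, so \eqref{eq:bmo} yields
$\|u\|_*\le C'K^{-1/2}+C'\|u\|_*^2$ for a constant $C'$. The same inequality holds
at $t\bsx$ for $0\le t\le1$. For large $K$ it excludes the value
$\|u\|_*=2C'K^{-1/2}$. Because $\|u\|_*$ is continuous in $t$ and vanishes at
$t=0$, we conclude that $\|u\|_*\le2C'K^{-1/2}$.

Now $r_k=-\Delta_kT_AR_v(z)$ by \eqref{eq:id}. Taylor's formula gives
$(R_v)_i=f''(v_i)(u_i-v_i)^2/2+O(|u-v|^3)$. By \eqref{eq:bmo},
$\|u-v\|_{3,k}^3\le CK^{-3/2}$. By \eqref{eq:lin} and Cauchy--Schwarz,
$\|(u_i-v_i)^2-(\tilde w_{A,k})_i^2\|_{1,k}\le CK^{-3/2}$. The kernel bound for
$\Delta_kT_A$ then gives $|r_k|\le CQ_k+CK^{-3/2}$. Sum over $k$.
\end{proof}

\subsection*{Blocks of scales}

Fix an integer $M\ge3$. From here on, $N$ is large depending on $M$, and $o(1)$
terms are for fixed $M$. The constants $C$ do not depend on $M$. Let
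$k_b=\lfloor K(1-b/M)\rfloor$ and $V_b=U_{k_b}$, so that $V_0=0$ and $V_M=u(z)$.
For $1\le b\le M$ and $v\in\real^2$, define
\[
\Gamma_b(v,z)=\sum_{k_b<k<k_{b-1}}\Delta_kw_{A(v)}(z),\qquad
\beta_b=\sum_{k_b<k\le k_{b-1}}(Y_k+|r_k|).
\]
On $E$, Cauchy--Schwarz gives
\begin{equation}\label{eq:beta}
\sum_b\beta_b^2\le C/M\quad\text{and}\quad\sum_b\beta_b\le C .
\end{equation}
Lemma~\ref{lem:rec} gives $|U_k-V_{b-1}|\le\beta_b$ for $k_b\le k\le k_{b-1}$.
The map $v\mapsto\Delta_kw_{A(v)}(z)$ is $CY_k$-Lipschitz, and the one term
omitted from $\Gamma_b$ is at most $CK^{-1/2}$. So on $E$, for every $v$,
\begin{equation}\label{eq:block}
|V_b-V_{b-1}-\Gamma_b(v,z)|\le C\beta_b\bigl(|V_{b-1}-v|+\beta_b\bigr)+CK^{-1/2}.
\end{equation}

For nonrandom $v$ the $\Gamma_b$ are Gaussian. Block $b$ uses only frequencies
with $2^{1-k_{b-1}}<|\xi|<2^{1-k_b}$, with no upper limit when $b=M$. Different
blocks are therefore independent. To find the covariance $\Sigma_b(v)$ of
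$\Gamma_b(v,z)$, use Parseval, replace $d$ by $i\xi$, and replace the sum by an
integral over the annulus. These changes, and the smooth edges of the cutoff,
each cost $O(\sigma^2)$. With $\nu_t=(\cos t,\sin t)^\tran$,
\[
\Sigma_b(v)=\frac{\sigma^2\log N}{4\pi^2M}\int_0^{2\pi}
\frac{\nu_t\nu_t^\tran\rd t}{(\nu_t^\tran A(v)\nu_t)^2}+O(\sigma^2)
=\frac{W(v)^{-2}+o(1)}{2M\Lambda},
\]
uniformly in $v$. The integral is evaluated by differentiating
$\int_0^{2\pi}(\nu_t^\tran A\nu_t)^{-1}\rd t=2\pi(\det A)^{-1/2}$ in $A$.

Given $v_1,\dots,v_M\in\real^2$, put
$Z_b(z)=\Sigma_b(v_b)^{-1/2}\Gamma_b(v_b,z)$. Then $Z(z)=(Z_1(z),\dots,Z_M(z))$ is
a linear function of $\bsx$ with the $\mathcal N(0,I_{2M})$ distribution, and
\begin{equation}\label{eq:z}
\Gamma_b(v_b,z)=(2M\Lambda)^{-1/2}\bigl(W(v_b)^{-1}+o(1)\bigr)Z_b(z).
\end{equation}
Let $|z-z'|$ denote distance on the torus. Splitting the covariance symbol into
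dyadic pieces and integrating by parts as before, the covariance of
$\Gamma_b(v,z)$ with $\Gamma_b(v,z')$ has norm at most
$C\sigma^2\sum_{k<k_{b-1}}(1+2^{-k}|z-z'|)^{-6}$. Hence
\begin{equation}\label{eq:decor}
\mathrm{Cov}(Z_b(z),Z_b(z'))=o(1)\quad\text{uniformly over }|z-z'|\ge2^{k_{b-1}}.
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:cover}}

Take $E$ from Lemma~\ref{lem:good}, and fix a finite $1/M$-net of the unit sphere
in $\real^{2M}$. Our half-spaces are $\{\nu^\tran Z(z)\ge\tau\}$. There is one for
each bus $z$, each $\nu$ in the net, and each choice of $v_1,\dots,v_M$ in
$M^{-1}\ints^2\cap[-M,M]^2$. Every $\nu^\tran Z(z)$ has unit variance.

Let $\bsx\in F\cap E$, and choose $z$ with $u(z)$ outside
$[-\bar\theta,\bar\theta]^2$. The polygon through $V_0,\dots,V_M$ has length at
least $\rho$. By \eqref{eq:beta}, $|V_b|\le C$. So for large $M$ we can choose
grid points with $|v_b-V_{b-1}|\le1/M$. Because $W$ is Lipschitz and
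$|V_b-V_{b-1}|\le\beta_b$,
\begin{align*}
\rho&\le\sum_b|W(v_b)(V_b-V_{b-1})|+C\sum_b\beta_b(\beta_b+1/M)\\
&\le\sum_b|W(v_b)\Gamma_b(v_b,z)|+\frac CM
\le\frac{(1+o(1))|Z(z)|}{\sqrt{2\Lambda}}+\frac CM .
\end{align*}
Here we used \eqref{eq:beta}, \eqref{eq:block}, \eqref{eq:z} and Cauchy--Schwarz.
Some $\nu$ in the net has $\nu^\tran Z(z)\ge(1-1/M)|Z(z)|$, which is at least
$(\rho-C/M)\sqrt{2\Lambda}$. Take $M\ge C/\epsilon$. \qed

\subsection*{Proof of Theorem~\ref{thm:gen}}

Lemma~\ref{lem:cover} gives
$\mu\le\min\{1,(C_\epsilon+1)N^2e^{-(\rho-\epsilon)^2\Lambda}\}$ for every small
$\epsilon$, which is the upper bound.

For the lower bound, fix a small $\epsilon>0$. Choose a smooth curve
$\gamma:[0,1]\to\real^2$ from $0$ to a point outside
$[-\bar\theta,\bar\theta]^2$, with constant speed
$|W(\gamma)\gamma'|=\rho_1\le\rho+\epsilon$. Constants may now depend on
$\gamma$, but still not on $M$. Put
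\[
v_b=\gamma\Bigl(\frac{b-1}M\Bigr),\qquad
\zeta_b=\sqrt{2\Lambda/M}\,W(v_b)\gamma'\Bigl(\frac{b-1}M\Bigr),\qquad
\zeta=(\zeta_1,\dots,\zeta_M),
\]
so that $|\zeta_b|^2=2\rho_1^2\Lambda/M$. Suppose that $\bsx\in E$ and
$|Z(z)-\zeta|\le\alpha\sqrt\Lambda$, where $0<\alpha\le1$. By \eqref{eq:z} and
Cauchy--Schwarz,
\[
\sum_b|\Gamma_b(v_b,z)-(v_{b+1}-v_b)|\le C(\alpha+1/M).
\]
By \eqref{eq:block} and \eqref{eq:beta}, the errors $\delta_b=|V_b-v_{b+1}|$
satisfy $\delta_0=0$ and $\delta_b\le(1+C\beta_b)\delta_{b-1}+\epsilon_b$, with
$\sum_b\epsilon_b\le C(\alpha+1/M)$. As $\sum_b\beta_b\le C$, it follows that
$|u(z)-\gamma(1)|\le C(\alpha+1/M)$. We can therefore fix $\alpha$ so that, for
all large $M$,
\begin{equation}\label{eq:suff}
E\cap\{\Xi\le\alpha\sqrt\Lambda\}\subseteq F,\qquad\text{where }
\Xi=\min_z|Z(z)-\zeta| .
\end{equation}

Let $B_z=\{|Z(z)-\zeta|\le1\}$. From the Gaussian density,
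$\Pr(B_z)=\exp(-\rho_1^2\Lambda+o(\Lambda))$. Say that a pair $z,z'$ has type $b$
if $2^{k_b}\le|z-z'|<2^{k_{b-1}}$, and give the pairs $z=z'$ type $M$. The
fraction of pairs of type $b$ is at most $CN^{-2(b-1)/M}$. For such a pair,
$(Z(z),Z_{b+1}(z'),\dots,Z_M(z'))$ has covariance $I+o(1)$ by \eqref{eq:decor}.
Hence
\[
\Pr(B_z\cap B_{z'})\le\exp\bigl(-(2-b/M)\rho_1^2\Lambda+o(\Lambda)\bigr).
\]
Applying Cauchy--Schwarz to the number of $B_z$ that occur,
\begin{align}\label{eq:second}
\frac1{\Pr(\Xi\le1)}
&\le\sum_{b=1}^MN^{-2(b-1)/M}\exp\bigl(b\rho_1^2\Lambda/M+o(\Lambda)\bigr)\notag\\
&\le N^{2/M}\exp\bigl((\rho_1^2\Lambda-2\log N)_++o(\Lambda)\bigr).
\end{align}
Here $N^{2/M}\le e^{C\Lambda/M}$. For small $\epsilon$ and large $M$,
Lemma~\ref{lem:good} shows that $\Pr(E^c)=o(\Pr(\Xi\le1))$. Then
\eqref{eq:suff} gives $\mu\ge\Pr(\Xi\le1)/2$. Letting $N\to\infty$, then
$M\to\infty$, and then $\epsilon\to0$ proves the lower bound.

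Finally let $\liminf\sigma\log N>\sqrt\pi\,\rho$. For small $\epsilon$ and large
$N$ we have $\rho_1^2\Lambda\le2\log N$, so $\Pr(\Xi\le1)\ge e^{-C\Lambda/M}$ by
\eqref{eq:second}. The function $\Xi$ is $1$-Lipschitz in $\bsx$. Its median is
therefore at most $1+C\sqrt{\Lambda/M}$, which is below $\alpha\sqrt\Lambda/2$ for
large $M$. By \eqref{eq:suff},
$1-\mu\le\Pr(E^c)+e^{-\alpha^2\Lambda/8}\to0$. \qed

\subsection*{Proof of Theorem~\ref{thm:neg}}

Use the previous construction with $z=0$, and with $\gamma$ along the first axis,
as Lemma~\ref{lem:geo} allows. Write $\zeta^\tran Z(0)/|\zeta|=\omega^\tran\bsx$,
and write any standardized DC phase difference as $\tilde\omega^\tran\bsx$. Both
$\omega$ and $\tilde\omega$ are unit vectors, and each has squared norm
$1/M+o(1)$ in the frequencies of each block.

Let $\xi=|\xi|\nu_t$. In block $b$, up to a relative $\ell^2$ error of $o(1)$, the
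Fourier coefficients of $\omega$ have modulus proportional to
\[
\frac{|\cos t|}{|\xi|\,(a_b\cos^2t+\sin^2t)},\qquad a_b=\cos((v_b)_1).
\]
Those of $\tilde\omega$ have modulus proportional to $|\cos t|/|\xi|$ or
$|\sin t|/|\xi|$, wherever the line is located. At least a third of the blocks
have $(b-1)/M\ge1/2$, and for these $c_0\le a_b\le\cos(\rho/2)<1$. In those blocks
the two angular profiles are not proportional, so by compactness the cosine of
the angle between them in $L^2(\mathrm dt)$ is bounded below one. Summing over
blocks gives $|\omega^\tran\tilde\omega|\le r$ for large $N$, where $r<1$ does not
depend on $\epsilon$, $M$ or the line.

Split $\tilde\omega^\tran\bsx$ into its regression on $Z(0)$ and a residual. On
$B_0$ the regression is at most $r|\zeta|+1$. The residuals are independent of
$Z(0)$ and have variance at most one. With probability at least $1/2$ they are all
below $3\sqrt{\log N}$, which is $o(\sqrt\Lambda)$ because $\sigma\log N\to0$.
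Intersecting these two events with $E$ gives, by \eqref{eq:suff}, a set
$F'\subseteq F$ of probability $\exp(-\rho_1^2\Lambda+o(\Lambda))$. On $F'$ every
standardized DC phase difference is at most $\tau_0=(r\rho_1+o(1))\sqrt{2\Lambda}$.

Every component of $q$ is therefore at most $\varphi/\Phi(-\tau_0)$ on $F'$, and
\[
\int_F\frac{\varphi^2}q\ge\Pr(F')\Phi(-\tau_0)
=\exp\bigl(-(1+r^2)\rho_1^2\Lambda+o(\Lambda)\bigr).
\]
By Theorem~\ref{thm:gen}, $\mu^2=\exp(-2\rho^2\Lambda+o(\Lambda))$. Choosing
$\epsilon$ so that $(1+r^2)\rho_1^2<2\rho^2$ completes the proof. \qed

\end{document}
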